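# THE SAMPLE SIZE OF GRADIENT SAMPLING IN FINITE AND INFINITE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of the gradient sampling algorithm asks for $n+1$ random gradients per iteration in $\mathbb R^n$. We determine how many are needed. Consider Kiwiel's version with a limited line search and Armijo parameter $\beta$. The least sample size that reaches a stationarity tolerance $\nu<L$ with probability 1, for all $L$-Lipschitz functions bounded below, is within 2 of $\min\{n,(L^2/\nu^2-1)/(1-\beta)\}$. With Gaussian sampling this holds for $n=\infty$ as well. In a separable Banach space, the convergence theorem for this version holds with unbounded sample sizes if and only if the space is reflexive and has the Kadec–Klee property. We also characterize the norms for which a sample size depending only on $L/\nu$ suffices; an equivalent norm of this kind exists if and only if the space is superreflexive. For the unrestricted Armijo search in $\mathbb R^n$, Kiwiel's convergence theorem holds precisely for sample sizes $m\ge n$. No bounds on the number of iterations are claimed.

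**Key words.** gradient sampling, sample size, nonsmooth optimization, coreset, reflexivity, superreflexivity

**AMS subject classifications.** 65K10, 90C26, 90C48, 46B20

## 1. Introduction

The gradient sampling (GS) algorithm of Burke, Lewis and Overton [BLO05] minimizes a locally Lipschitz function $f$ on $\mathbb R^n$. It forms the convex hull of the gradients at the current point and at $m$ random points nearby, and searches along the negative of the shortest vector in this hull. Kiwiel [Kiw07] proved, without any compactness assumption, that almost surely either the objective values tend to $-\infty$ or all cluster points are Clarke stationary. He also introduced a limited line search, which takes a null step and resamples when the trial step becomes small.

These results assume $m\ge n+1$, because their proofs use Carathéodory's theorem. The survey [BCL+20, section 3.1] identifies the resulting cost per iteration as the method's main weakness. The assumption also leaves the theory without content in function spaces.

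The known remedies change the way gradients are collected. Curtis and Que [CQ13] sample few new gradients per iteration but keep old ones, so that $n+1$ are eventually at hand. The methods of [ZLJ+20, DDL+22, CMO23] have dimension-free complexity (see [Kor26] for lower bounds), but they place each evaluation point according to the gradients found before. So does the Hilbert space method of [SGM+24]. We ask what GS itself needs, with independent samples that are discarded after each iteration. To our knowledge it was not known whether $n+1$ is necessary, or whether any finite sample works in infinite dimensions.

We first treat the limited line search. In a Hilbert space of dimension $n\le\infty$, the least sample size that guarantees tolerance $\nu<L$ for $L$-Lipschitz functions bounded below is within 2 of
$$\min\Big\{n,\ \frac{L^2/\nu^2-1}{1-\beta}\Big\}$$
(see Theorem 4.2). Thus the dimension matters only at high accuracy, and there at most two of the $n+1$ samples can be saved. In $L_p$, $1<p<\infty$, the least sample size has order $(L/\nu)^{\max\{p,2\}}$ (see Theorem 4.3).

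Next, we find all norms for which this version of the method works. In a separable Banach space, Kiwiel's conclusion holds with unbounded sample sizes, for all functions Lipschitz on bounded sets, exactly when the space is reflexive and has the Kadec–Klee property. In every other separable space there is a convex coercive Lipschitz function on which the algorithm never leaves a nonstationary starting point, whatever the sample sizes. A sample size depending only on $L/\nu$ exists exactly when the norm satisfies a uniform version of the same condition (see Theorems 3.4 and 4.5). Up to renorming, the two classes are the reflexive and the superreflexive spaces (see Corollary 4.6).

Finally, we return to the unrestricted Armijo search in $\mathbb R^n$, under Kiwiel's hypotheses. His theorem holds if and only if $m\ge n$. For smaller $m$, cluster points are stationary up to a relative error $O(m^{-1/2})$, uniformly in $n$. For $m\le n-2$ the iterates can converge to a nonstationary point of a convex function (see section 5).

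Section 2 states the algorithm in a Banach space. Sections 3 and 4 give upper and lower bounds on the sample size, and section 5 treats the unrestricted search.

## 2. The gradient sampling algorithm

Let $X\ne\{0\}$ be a separable real Banach space with closed unit ball $B$. We write $|\cdot|$ for the norms of $X$ and $X^*$, and $B(x,\epsilon)$ for an open ball. The objective $f:X\to\mathbb R$ is Lipschitz on bounded sets. Its Gâteaux derivative is $\nabla f$, and $f^\circ$ and $\partial f$ are its Clarke directional derivative and subdifferential [Cla83]. Recall that $\nabla f(x)\in\partial f(x)$ whenever the derivative exists.

Fix a nondegenerate centered Gaussian measure $\Gamma$ on $X$. We use three facts about it.

- Every nonempty open set has positive measure [Bog98].
- Translations by elements of a dense linear subspace $H$, the Cameron–Martin space, preserve null sets [Bog98].
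- Every locally Lipschitz real function is Gâteaux differentiable $\Gamma$-almost everywhere [Phe78].

The sampling distribution $P$ is any probability measure equivalent to the restriction of $\Gamma$ to $B(0,1)$. In $\mathbb R^n$ the uniform distribution on the ball qualifies.

For a finite set or tuple $S$ in $X^*$, the minimax theorem gives
$$\rho(S):=\operatorname{dist}(0,\operatorname{co}S)=\sup_{u\in B}\ \min_{a\in S}\langle a,u\rangle. \tag{2.1}$$
If $\rho(S)>0$, a maximizer $u$ is called *steepest* for $S$; it has norm 1. A steepest vector exists if $X$ is reflexive. In a Hilbert space it is $g/|g|$, where $g$ is the least-norm element of $\operatorname{co}S$.

The algorithm below is that of [Kiw07, Remark 4.5(iii)], with the current gradient included. Since $f$ need not be differentiable at the iterates, we fix a selection $v(x)\in\partial f(x)$. All selections are assumed measurable.

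**ALGORITHM 2.1** (GS with limited line search).

*Step 0 (initialization).* Choose $x^1\in X$, numbers $\beta,\gamma,\mu\in(0,1)$, $\theta\in(0,1]$, $\epsilon_1,\nu_1>0$, and a rule for the sample sizes $m_k\ge1$. Put $k:=1$.

*Step 1 (sampling).* Draw $\xi^{k1},\dots,\xi^{km_k}$ from $P$, independently of each other and of the past. Form the bundle
$$S_k:=\big(v(x^k),\ \nabla f(x^k+\epsilon_k\xi^{k1}),\dots,\nabla f(x^k+\epsilon_k\xi^{km_k})\big).$$

*Step 2 (radius update).* If $\rho(S_k)\le\nu_k$, put $\epsilon_{k+1}:=\mu\epsilon_k$, $\nu_{k+1}:=\theta\nu_k$, $x^{k+1}:=x^k$ and go to Step 5. Otherwise keep the radius and the tolerance.

*Step 3 (direction).* Put $d^k:=-u$, where $u$ is steepest for $S_k$. If no such $u$ exists, put $x^{k+1}:=x^k$ and go to Step 5.

*Step 4 (limited line search).* Let $\tau(\epsilon_k)$ be the largest of $1,\gamma,\gamma^2,\dots$ that is at most $\epsilon_k/3$. Let $t_k$ be the largest $t\in\{1,\gamma,\dots,\tau(\epsilon_k)\}$ with
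$$f(x^k+td^k)<f(x^k)-\beta t\rho(S_k), \tag{2.2}$$
or $t_k:=0$ if there is none (a *null step*). Put $x^{k+1}:=x^k+t_kd^k$.

*Step 5.* Replace $k$ by $k+1$ and return to Step 1.

The gradients in Step 1 exist almost surely. Each reduction at Step 2 supplies an optimality certificate: a convex combination of subgradients from $B(x^k,\epsilon_k)$ with norm at most $\nu_k$. We omit the obvious stopping rule. At every iteration,
$$f(x^{k+1})\le f(x^k)-\beta\rho(S_k)\,|x^{k+1}-x^k|. \tag{2.3}$$

Regard $P,\beta,\gamma,\mu$ as fixed. We call $m$ *sufficient for* $(L,\nu)$ if Algorithm 2.1 with $m_k\equiv m$, $\nu_1=\nu$ and $\theta=1$ has $\epsilon_k\downarrow0$ almost surely, for every $L$-Lipschitz $f$ bounded below, all $x^1,\epsilon_1$ and all selections. Let $m^*(L,\nu)\le\infty$ be the least sufficient sample size.

Two conditions on the norm will be used.

**(A)** If $\varphi\in X^*$, $|\varphi|=1$, $u_j\in B$ and $\langle\varphi,u_j\rangle\to1$, then $\{u_j\}$ has a convergent subsequence.

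**(U)** For each $\eta>0$ there are $\delta\in(0,1)$ and $N\in\mathbb N$ such that no slice $\{u\in B:\langle\varphi,u\rangle\ge1-\delta\}$, $|\varphi|=1$, contains $N+1$ points at mutual distances at least $\eta$.

Condition (A) is classical [FG58]. It holds if and only if $X$ is reflexive and has the Kadec–Klee property, meaning that weak and norm convergence of sequences agree on the unit sphere. The only nontrivial point is reflexivity. Under (A) every functional attains its norm, so reflexivity follows from James's theorem [Jam57].

Condition (U) implies (A), since a sequence without convergent subsequences has an $\eta$-separated subsequence for some $\eta>0$. It holds in finite dimensions, and with $N=1$ in uniformly convex spaces.

## 3. Convergence analysis

Throughout this section $X$ satisfies (A). Then $X^*$ is separable, and $\nabla f$ is Borel measurable for the norm topology. Let $C(x,\epsilon)\subset X^*$ be the support of the distribution of $\nabla f(x+\epsilon\xi)$, where $\xi$ has distribution $P$. This closed bounded set controls $f$ on the whole ball.

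**LEMMA 3.1.** *For all $y,y'\in B(x,\epsilon)$ we have $f(y')-f(y)\le\sup_{a\in C(x,\epsilon)}\langle a,y'-y\rangle$.*

*Proof.* We may take $x=0$ and $\epsilon=1$; write $C:=C(0,1)$. The set $Z$ of points of $B(0,1)$ at which $\nabla f$ does not exist or is not in $C$ is $\Gamma$-null. Let $h\in H$. Each set $Z-sh$ is null. By Fubini's theorem, almost every $z$ therefore satisfies $z+sh\notin Z$ for almost all $s\in[0,1]$. If also $z,z+h\in B(0,1)$, then
$$f(z+h)-f(z)=\int_0^1\langle\nabla f(z+sh),h\rangle\,ds\le\sup_{a\in C}\langle a,h\rangle .$$
Sets of full measure are dense, so the inequality between the outer terms holds whenever $z,z+h\in B(0,1)$. Take $z=y$ and let $h\to y'-y$. ∎

Let $C\subset X^*$ be nonempty, closed and bounded, and let $\nu>0$. Define the set $F_m(C,\nu)$ of *failing bundles* to consist of all $S\in(X^*)^{m+1}$ such that $\rho(S)\ge\nu$ and some steepest $u$ for $S$ satisfies
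$$\inf_{a\in C}\langle a,u\rangle\le\beta\rho(S). \tag{3.1}$$
Suppose $S_k\notin F_{m_k}(C(x^k,\epsilon_k),\nu_k)$. Then either the radius is reduced, or Lemma 3.1 gives (2.2) for all $t\in(0,\epsilon_k)$, so that $t_k\ge\tau(\epsilon_k)$.

**LEMMA 3.2.** (i) *The set $F_m(C,\nu)$ is closed.*

(ii) *If $a_0\in X^*$ and $a_1,a_2,\dots$ is a dense sequence in $C$, then $(a_0,\dots,a_j)\notin F_j(C,\nu)$ for all large $j$.*

*Proof.* Note that $\rho$ and the left side of (3.1) are continuous in $S$ and $u$, respectively.

(i) Let $S^j\to S$, where $S^j$ is failing with steepest vector $u_j$. Let $g$ be a least-norm element of $\operatorname{co}S$. Then $|g|\ge\nu$ and $\liminf_j\langle g,u_j\rangle\ge|g|$. By (A), a subsequence of $\{u_j\}$ converges. Its limit is steepest for $S$ and satisfies (3.1).

(ii) Suppose that infinitely many of these bundles fail, with steepest vectors $u_j$. The numbers $\rho(a_0,\dots,a_j)$ decrease to some $\bar\rho\ge\nu$. By reflexivity, the closed convex hull of $\{a_i\}_{i\ge0}$ contains an element $g$ of norm $\bar\rho$. We have $\langle a_i,u_j\rangle\ge\bar\rho$ for $j\ge i$. Approximating $g$ by finite convex combinations gives $\liminf_j\langle g,u_j\rangle\ge|g|$. By (A), a subsequence of $\{u_j\}$ converges to some $u$. Density gives $\inf_{a\in C}\langle a,u\rangle\ge\bar\rho$, whereas (3.1) bounds this infimum by $\beta\bar\rho$, a contradiction. ∎

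The next lemma takes the place of Carathéodory's theorem.

**LEMMA 3.3.** *Suppose that $v$ and all elements of $C$ have norm at most $L$, and that $\{v\}\times C^m\subset F_m(C,\nu)$. Put $\eta:=(1-\beta)\nu/(2L)$.*

(i) *If (U) holds, and $\delta,N$ correspond to $\eta$, then $m\le N(1+\delta^{-1}\ln(L/\nu))$.*

(ii) *If $c>0$, $q\ge2$ and $|(u+u')/2|\le1-c|u-u'|^q$ for all $u,u'\in B$, then $m\le1+c^{-1}\eta^{-q}$.*

(iii) *If $X$ is a Hilbert space, then $m\le1+(L^2/\nu^2-1)/(1-\beta)$.*

(iv) *If $X$ is the Euclidean space $\mathbb R^n$, then $m\le n-1$.*

*Proof.* For (i) and (ii), start with any $a_1\in C$. For $j\le m$, the bundle $T_j:=(v,a_1,\dots,a_j)$ fails, since entries may be repeated. Put $\rho_j:=\rho(T_j)$. Choose a steepest $u_j$ satisfying (3.1), and then $a_{j+1}\in C$ with $\langle a_{j+1},u_j\rangle\le\frac12(1+\beta)\rho_j$.

Then $L\ge\rho_1\ge\dots\ge\rho_m\ge\nu$. Put $z_j:=u_j/\rho_j$, and let $g_j$ be a least-norm element of $\operatorname{co}T_j$. For $j<l\le m$ we have $\langle a_{j+1},z_l-z_j\rangle\ge(1-\beta)/2$. Hence
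$$|z_l-z_j|\ge\eta/\nu\quad(j<l),\qquad\langle g_j,z_l\rangle\ge1\quad(j\le l). \tag{3.2}$$

(i) Let $j+N\le m$. The $N+1$ points $\rho_{j+N}z_l$, $j\le l\le j+N$, lie in $B$ and are $\eta$-separated. The unit functional $g_j/\rho_j$ is at least $\rho_{j+N}/\rho_j$ at each of them. Thus (U) gives $\rho_{j+N}<(1-\delta)\rho_j$. It follows that $\lfloor(m-1)/N\rfloor\le\delta^{-1}\ln(L/\nu)$, which proves (i).

(ii) Apply the hypothesis to $\rho_{j+1}z_j$ and $\rho_{j+1}z_{j+1}$. By (3.2),
$$(\rho_{j+1}/\rho_j)^q\le\rho_{j+1}/\rho_j\le1-c(\rho_{j+1}\eta/\nu)^q .$$
Thus $\rho_{j+1}^{-q}-\rho_j^{-q}\ge c(\eta/\nu)^q$. Sum over $j<m$ and use $\rho_m\ge\nu$.

(iii) Put $a_0:=v$ and $G:=\inf\{\rho(S)^2:S\in\{v\}\times C^m\}\ge\nu^2$. Take a minimizing sequence of bundles, with least-norm elements $g=\sum_{i=0}^m\lambda_ia_i$. By (3.1), there are corresponding $w\in C$ with $\langle w,g\rangle\le\beta|g|^2+o(1)$.

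Along a subsequence, the weights and the Gram matrix of $a_0,\dots,a_m,w$ converge. The limit matrix is realized by vectors in $\mathbb R^{m+2}$, which we denote by the same letters. They have norm at most $L$ and satisfy
$$|g|^2=G,\qquad b:=\langle w,g\rangle\le\beta G .$$
Moreover, every convex combination of $a_0$ and $m$ of the vectors $a_1,\dots,a_m,w$ has squared norm at least $G$. In particular, $\langle a_i,g\rangle\ge G$ for all $i$.

If $\lambda_i=0$ for some $i\ge1$, the segment $[g,w]$ consists of such combinations, which contradicts $b<G$. So $\lambda_i>0$ for $i\ge1$. Exchanging $a_i$ for $w$ gives
$$G\le|g+\lambda_i(w-a_i)|^2\le G-2\lambda_i(G-b)+\lambda_i^2|w-a_i|^2 .$$
Therefore $2(G-b)\le\lambda_i|w-a_i|^2$ for $i=1,\dots,m$, and
$$2m(G-b)\le\sum_{i=0}^m\lambda_i|w-a_i|^2\le2L^2-2b .$$
Since $b\le\beta G$ and $G\ge\nu^2$, we obtain $\nu^2(1+(m-1)(1-\beta))\le L^2$.

(iv) Suppose $m\ge n$. We use the fact that a boundary point of the convex hull of a compact set in $\mathbb R^n$ is a convex combination of $n$ points of the set. Let $g$ be the least-norm element of $\operatorname{co}(C\cup\{v\})$.

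If $g\ne0$, it is a boundary point, so it is the least-norm element for some bundle in $\{v\}\times C^m$. That bundle does not fail, because $\langle a,g\rangle\ge|g|^2$ on $C$.

If $g=0$, then $-sv\in\operatorname{co}C$ for some $s\ge0$, since $v\neq0$ by the hypothesis. For the largest such $s$, the point $-sv$ is on the boundary of $\operatorname{co}C$. Hence some bundle in $\{v\}\times C^m$ has $\rho=0$, again a contradiction. ∎

**THEOREM 3.4.** *Let $X$ satisfy (A), and let $f$ be Lipschitz on bounded sets. Suppose that one of the following holds:*

(a) *$\{m_k\}$ is a given unbounded sequence;*

(b) *$f$ is $L$-Lipschitz, and $m_k$ is a function of $\nu_k$ that exceeds one of the bounds of Lemma 3.3 applicable to $X$, evaluated at $\nu=\nu_k$.*

*Then almost surely either $f(x^k)\downarrow-\infty$, or $\epsilon_k\downarrow0$ and every cluster point $\bar x$ of $\{x^k\}$ satisfies $\operatorname{dist}(0,\partial f(\bar x))\le\lim_k\nu_k$. In particular, for $\theta<1$ all cluster points are stationary.*

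*Proof.* (i) Let $E_k$ be the event that all iterations $l\ge k$ are null steps. Condition on the history before iteration $k$, and put $x:=x^k$, $\epsilon:=\epsilon_k$, $\nu:=\nu_k$, $C:=C(x,\epsilon)$. On $E_k$, each of the independent bundles
$$\big(v(x),\nabla f(x+\epsilon\xi^{l1}),\dots,\nabla f(x+\epsilon\xi^{lm_l})\big),\qquad l\ge k,$$
fails. In case (b) we may take $m_l=m_k$ here.

An infinite independent sample of these gradients is almost surely a dense sequence in $C$. By Lemma 3.2(ii), the probability of failure tends to 0 as the sample size tends to infinity. Hence $E_k$ has probability 0 in case (a).

In case (b), Lemma 3.3 gives a bundle in $\{v(x)\}\times C^{m_k}$ that does not fail. By Lemma 3.2(i), no bundle in a neighborhood of it fails. Since $C$ is the support, this neighborhood is hit with a fixed positive probability. Again $E_k$ has probability 0.

If the radius is eventually constant, so is the tolerance, and each later nonnull step lowers $f$ by a fixed amount. Thus almost surely $f(x^k)\downarrow-\infty$ or $\epsilon_k\downarrow0$.

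(ii) Let $\epsilon_k\downarrow0$, and suppose that a cluster point $\bar x$ violates the assertion. By weak\* separation there are a unit vector $d$ and a number $\alpha>\lim_k\nu_k$ with $f^\circ(\bar x;d)<-\alpha$. By upper semicontinuity, $f^\circ(\cdot\,;d)<-\alpha$ on some ball $B(\bar x,2r)$. So for large $k$, the inclusion $x^k\in B(\bar x,r)$ implies $\rho(S_k)\ge\alpha>\nu_k$.

Since the radius is reduced infinitely often, the iterates leave $B(\bar x,r)$ infinitely often. They also visit $B(\bar x,r/2)$ infinitely often. By (2.3), each late passage from the smaller ball to the outside of the larger one lowers $f$ by at least $\beta\alpha r/2$. This contradicts $f(x^k)\downarrow f(\bar x)$. ∎

*Remark 3.5.*

(i) Part (ii) of this proof adapts the argument of [Kiw07, Theorem 3.3], which needs no compactness. In contrast to that theorem, we do not assume that $f$ is smooth on an open set.

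(ii) In infinite dimensions cluster points need not exist, but the certificates are still informative. Let $f$ be convex with bounded level sets, and let $\theta<1$. Each reduction at Step 2 gives $f(z)\ge f(x^k)-\nu_k|z-x^k|-O(\epsilon_k)$ for all $z$. Hence $f(x^k)\downarrow\inf f$ almost surely.

(iii) The construction in Lemma 3.3(i)–(ii) imitates the null steps of a bundle method. GS succeeds when its sample happens to approximate the bundle that such a method would build.

(iv) A bundle that does not fail is essentially a *coreset*. Dimension-free coresets for the Euclidean least-norm problem are due to Clarkson [Clk10] and to Gärtner and Jaggi [GJ09]. The exchange idea in Lemma 3.3(iii), and regular simplices as extremal examples, come from this literature; see also [BC08].

(v) The probability of success in case (b) can be very small. The theorem bounds the cost of an iteration, not the number of iterations.

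## 4. Lower bounds

We now drop assumption (A). All examples in this section come from the following lemma.

**LEMMA 4.1.** *Let $A=\{a_0,a_1,\dots\}\subset X^*$ be finite, or infinite with $a_i\to a_0$ weak\*, and let $|a_i|\le L$. Let $m\le\infty$ and $c,\nu>0$. Suppose that every finite $S\subset A$ that contains $a_0$ and has at most $m+1$ elements satisfies*
$$\rho(S)>\nu,\quad\text{and each steepest $u$ has }\langle a,u\rangle\le\beta\rho(S)-c\text{ for some }a\in A. \tag{4.1}$$
*Then for every $\epsilon_1>0$ there are a convex, coercive, $L$-Lipschitz function $f$ and an open ball of starting points, on which $|\nabla f|>\nu$, with the following property. If $\nu_1\le\nu$ and all $m_k\le m$, then almost surely $x^k=x^1$ and $\epsilon_k=\epsilon_1$ for all $k$.*

*Proof.* Put $\sigma:=c\,\tau(\epsilon_1)/2$ and
$$h(x):=\max\Big\{\sigma+\langle a_0,x\rangle,\ \sup_{i\ge1}\langle a_i,x\rangle\Big\},\qquad f(x):=\max\{h(x),\ L|x|-2L(1+\epsilon_1)\}.$$
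Then $f=h$ on $B(0,1+\epsilon_1)$. At any $y$, all but finitely many $i$ satisfy $\langle a_i-a_0,y\rangle<\sigma/2$. So $h$ is locally a maximum of finitely many of its affine pieces, and all its Gâteaux derivatives lie in $A$.

Let $|x^1|<\min\{1,\sigma/(2L)\}$. Near $x^1$, $f$ is affine with gradient $a_0$, and $|a_0|>\nu$ by (4.1). Almost surely, a bundle formed at $x^1$ with radius $\epsilon_1$ is one of the sets $S$ in the hypothesis, so the radius is not reduced. With $u$ and $a$ as in (4.1), and $t\ge\tau(\epsilon_1)$,
$$f(x^1-tu)\ge\langle a,x^1\rangle-t\langle a,u\rangle\ge f(x^1)-2\sigma-\beta t\rho(S)+ct\ge f(x^1)-\beta t\rho(S).$$
Every trial step is therefore rejected. ∎

### 4.1. Hilbert and $L_p$ spaces

**THEOREM 4.2.** *Let $X$ be a separable Hilbert space of dimension $n\le\infty$. Let $0<\nu<L$ and $\kappa:=(L^2/\nu^2-1)/(1-\beta)$.*

(i) *If $m\ge n$ or $m>\kappa+1$, then $m$ is sufficient for $(L,\nu)$.*

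(ii) *If $m\le n-2$ and $m<\kappa$, or if $m\le n-1$ and $\nu<L/(m+1)$, then $m$ is not sufficient.*

*In particular, $\min\{n,\kappa\}-1\le m^*(L,\nu)\le\min\{n,\kappa\}+2$.*

*Proof.* Part (i) follows from Theorem 3.4(b) and Lemma 3.3(iii)–(iv).

For (ii), take $a_0,\dots,a_{m+1}$ of norm $L$ with all mutual inner products equal to $b$. Such vectors exist in dimension $m+2$ if $0\le b<L^2$, and in dimension $m+1$ if $b=-L^2/(m+1)$. For convex weights,
$$\Big|\sum_i\lambda_ia_i\Big|^2=b+(L^2-b)\sum_i\lambda_i^2 .$$
So a set $S$ of at most $m+1$ of these vectors has $\rho(S)^2\ge G(b):=(L^2+mb)/(m+1)$. Its steepest vector $u$ satisfies $\langle a_j,u\rangle=b/\rho(S)$ for $a_j\notin S$. As there are finitely many $S$, Lemma 4.1 applies if
$$G(b)>\nu^2\quad\text{and}\quad b<\beta G(b). \tag{4.2}$$
At $b_0:=\beta L^2/(1+m(1-\beta))$ we have $b_0=\beta G(b_0)$, and $G(b_0)>\nu^2$ is equivalent to $m<\kappa$. In the first case, (4.2) therefore holds for $b$ slightly smaller than $b_0$. In the second, take $b=-L^2/(m+1)$, for which $G(b)=L^2/(m+1)^2$. ∎

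**THEOREM 4.3.** *Let $0<\nu<L$. If $X$ is infinite dimensional, then $m^*(L,\nu)\ge(L/\nu)^2-1$. If $X=\ell_p$ or $L_p(0,1)$, with $1<p<\infty$ and $q:=\max\{p,2\}$, then*
$$(L/\nu)^q-1\le m^*(L,\nu)\le K_{p,\beta}(L/\nu)^q,$$
*where $K_{p,\beta}$ depends only on $p$ and $\beta$.*

*Proof.* These $L_p$ spaces have modulus of convexity of power type $q$ [DGZ93], which is the hypothesis of Lemma 3.3(ii). This gives the upper bound.

For the lower bounds, let $q=2$ when $X$ is a general space, and let $1/q+1/q'=1$. For every $M$ and $\omega\in(0,1)$ there are $M$ functionals $a_i$ with
$$(1-\omega)L\|\lambda\|_{q'}\le\Big|\sum_i\lambda_ia_i\Big|\le L\|\lambda\|_{q'}\qquad(\lambda\in\mathbb R^M).$$
For $q=2$ this is Dvoretzky's theorem [BL00] applied to $X^*$. For $q=p>2$, take disjointly supported functionals of norm $L$.

Suppose $m+1<(L/\nu)^q$. For small $\omega$, every set $S$ of at most $m+1$ of the $a_i$ has $\rho(S)\ge(1-\omega)L(m+1)^{-1/q}>\nu$. By averaging, every $u\in B$ has $\min_i\langle a_i,u\rangle\le LM^{-1/q}$. For large $M$ this is less than $\beta\nu$, and Lemma 4.1 applies. ∎

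### 4.2. General norms

For a general norm we have no formula for steepest vectors. We shall force them to be bad by placing many nearly independent points on a nearly flat part of the sphere. For $R\ge1$ and $k\ge0$, put
$$c_k:=(16R)^{-k},\qquad\omega_k:=c_k/30 .$$
An *$R$-system of length* $M\le\infty$ consists of a unit functional $\varphi$, points $y_k\in B$ and functionals $r_i$ with $|r_i|\le R$, indexed by integers $0\le k\le M$ and $1\le i\le M$, such that
$$\langle\varphi,y_k\rangle\ge1-\omega_k,\qquad|\langle r_i,y_k\rangle-\delta_{ik}|\le\omega_k. \tag{4.3}$$
Here $\delta_{ik}$ is the Kronecker symbol. If $M=\infty$, we also require $r_i\to0$ weak\*.

**LEMMA 4.4.** (i) *If (A) fails, there is an $R$-system of infinite length for some $R$.*

(ii) *If (U) fails, there is an $R$ for which $R$-systems of every finite length exist.*

*Proof.* Let $0<\eta\le2$. The number of points of an $\eta$-separated subset of $B$ that lie within $\eta/3$ of a $j$-dimensional subspace is bounded in terms of $j$ and $\eta$. Indeed, their nearest points in the subspace are $\eta/3$-separated and have norm at most 2.

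So from an infinite, or large enough, $\eta$-separated set we can select an infinite, or arbitrarily long, sequence $\{x_j\}$ in which each point is at distance at least $\eta/3$ from the span of its predecessors. The Hahn–Banach theorem gives functionals $s_j$ with
$$|s_j|\le3/\eta,\qquad\langle s_j,x_j\rangle=1,\qquad\langle s_j,x_l\rangle=0\quad(l<j). \tag{4.4}$$
These relations pass to subsequences. Put $R:=12/\eta$.

(i) For some $\eta$ and some unit functional $\varphi$, we obtain an infinite sequence satisfying (4.4) and $\langle\varphi,x_j\rangle\to1$. By diagonal selection we may assume that $\{s_j\}$ converges weak\*, that each limit $\alpha_i:=\lim_j\langle s_i,x_j\rangle$ exists, and that $\{\alpha_i\}$ converges. Put
$$y_i:=x_{2i},\qquad r_i:=s_{2i}-s_{2i+1}-(\alpha_{2i}-\alpha_{2i+1})\varphi .$$
Then $|r_i|\le R$, $r_i\to0$ weak\*, and $\langle r_i,y_i\rangle\to1$. For each $i$ we also have $\lim_k\langle r_i,y_k\rangle=0$. Now select a subsequence of the pairs $(r_i,y_i)$ inductively. At each stage, (4.3) imposes finitely many conditions on the new pair, and all late pairs satisfy them.

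(ii) Let $\eta$ witness the failure of (U), and fix $M$. There are arbitrarily long sequences satisfying (4.4), each lying in a slice with $\delta=\omega_M$. Partition $[-3/\eta,3/\eta]$ into finitely many intervals of length at most $\omega_M$. Color each pair $i<j$ by the interval that contains $\langle s_i,x_j\rangle$.

By Ramsey's theorem, we may assume that the sequence is $x_0,\dots,x_{2M+1}$ and that all pairs have the same color. Put $y_k:=x_{2k}$ and $r_i:=s_{2i}-s_{2i+1}$. Then $\langle r_i,y_k\rangle$ equals 0 for $k<i$, equals 1 for $k=i$, and has modulus at most $\omega_M$ for $k>i$. ∎

**THEOREM 4.5.** *Consider Algorithm 2.1 in a separable Banach space $X$.*

(i) *Let $\{m_k\}$ be any unbounded sequence. The conclusion of Theorem 3.4 holds for all $f$ Lipschitz on bounded sets and all $x^1$ if and only if $X$ satisfies (A). If (A) fails, then for any $\epsilon_1,\nu_1$ there are a convex coercive Lipschitz function and an open ball of nonstationary starting points from which the algorithm almost surely never moves, whatever the sample sizes.*

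(ii) *We have $m^*(L,\nu)<\infty$ for all $L>\nu>0$ if and only if $X$ satisfies (U). In that case $m^*(L,\nu)$ is bounded by a function of $L/\nu$.*

*Proof.* Sufficiency in both parts follows from Theorem 3.4 and Lemma 3.3(i).

For necessity, take an $R$-system from Lemma 4.4, of length $M=\infty$ in (i) and of length $M=m+1$ in (ii). Define
$$a_0:=\varphi+\sum_{i\ge1}c_ir_i,\qquad a_i:=a_0-4r_i\quad(i\ge1).$$
The choice of the weights gives
$$R\sum_{i>k}c_i\le c_k/15\qquad(k\ge0). \tag{4.5}$$
Hence $|a_0|\le16/15$ and $|a_i|\le6R$. If $M=\infty$, then $a_i\to a_0$ weak\*.

The functional $a_0$ rewards large values of $r_1,r_2,\dots$, in this order of priority, while the presence of $a_i$ in a bundle penalizes large values of $r_i$. We show that a steepest vector makes the first unpenalized $r_k$ large.

Let $S=\{a_0\}\cup\{a_i:i\in I\}$, where $I$ is finite and, in case (ii), has at most $m$ elements. Let $k\le M$ be the least positive integer not in $I$. By (4.3) and (4.5),
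$$\langle a_0,y_k\rangle\ge1+c_k-2\omega_k,\qquad\langle a_i,y_k\rangle\ge1+c_k-6\omega_k\quad(i\in I).$$
Therefore $\rho(S)\ge1+\frac45c_k$.

Consider any $u\in B$ with
$$\min_{a\in S}\langle a,u\rangle\ge1+\tfrac23c_k. \tag{4.6}$$
Every steepest vector satisfies this. Put $s:=\max\{0,\langle r_1,u\rangle,\dots,\langle r_{k-1},u\rangle\}$. Since $a_0,\dots,a_{k-1}\in S$, relations (4.5) and (4.6) give
$$1+\tfrac23c_k\le\langle a_0,u\rangle-4s\le1+\frac{s}{15}+c_k\langle r_k,u\rangle+\frac{c_k}{15}-4s .$$
Thus $\langle r_k,u\rangle\ge3/5$, and
$$\langle a_k,u\rangle\le\tfrac{16}{15}-\tfrac{12}5<-1 .$$

So Lemma 4.1 applies with $c=1$, $\nu=3/4$ and $L=6R$. In case (ii), $R$ does not depend on $m$, so $m^*(6R,3/4)=\infty$. In case (i), we take $m=\infty$ in that lemma and multiply the $a_i$ by a positive constant to accommodate any $\nu_1$. ∎

In this example $\langle a_i,y_0\rangle\ge4/5$ for all $i$. Thus $f$ decreases at a uniform rate along $-y_0$ throughout the sampling ball, yet the algorithm never finds a descent step. Nor does the failure rest on tie-breaking, or on the absence of exact maximizers in (2.1): every direction $-u$ satisfying (4.6) is rejected.

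**COROLLARY 4.6.** *A separable Banach space has an equivalent norm for which the convergence statement in Theorem 4.5(i) holds if and only if it is reflexive. It has an equivalent norm with $m^*(L,\nu)<\infty$ for all $L>\nu>0$ if and only if it is superreflexive.*

*Proof.* Condition (A) implies reflexivity, and every separable space has an equivalent norm with the Kadec–Klee property [DGZ93]. This proves the first assertion.

A superreflexive space has an equivalent uniformly convex norm [Enf72], which satisfies (U). Suppose $X$ is not superreflexive, and fix any equivalent norm. By [Jam72], for every $N$ and $\vartheta\in(0,1)$ there are $x_1,\dots,x_N\in B$ and functionals $\varphi_1,\dots,\varphi_N$ of norm at most 1 such that $\langle\varphi_i,x_j\rangle$ equals $\vartheta$ for $i\le j$ and 0 for $i>j$. These points are $\vartheta$-separated and lie in the slice of $\varphi_1/|\varphi_1|$ with $\delta=1-\vartheta$. So (U) fails for $\eta=1/2$. ∎

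## 5. The unrestricted line search

We now consider the revised GS algorithm of [Kiw07, section 2] in Euclidean $\mathbb R^n$, with zero stopping tolerances, $\nu_1>0$, $\mu,\theta<1$, and an arbitrary fixed sample size $m\ge1$. The function $f$ is locally Lipschitz and continuously differentiable on an open set $D$ of full measure; the need for full measure is explained in [BCL+20].

This algorithm samples uniformly, keeps $x^k$ in $D$, and uses $v(x^k)=\nabla f(x^k)$. It backtracks until (2.2) holds, and may then perturb the new point into $D$. About the perturbation we need only that, with $t_k:=0$ when the radius is reduced,
$$f(x^{k+1})\le f(x^k)-\beta t_k\rho(S_k),\qquad|x^{k+1}-x^k|\le2t_k. \tag{5.1}$$

**THEOREM 5.1.** *For this algorithm, almost surely either $f(x^k)\downarrow-\infty$, or every cluster point $\bar x$ satisfies*
$$\min_{a\in\partial f(\bar x)}|a|\le\frac{\max_{a\in\partial f(\bar x)}|a|}{\sqrt{1+(m-1)(1-\beta)}}. \tag{5.2}$$
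*If $m\ge n$, then almost surely either $f(x^k)\downarrow-\infty$, or $\epsilon_k\downarrow0$, $\nu_k\downarrow0$ and every cluster point is stationary.*

*Proof.* (i) Fix one of the countably many possible values $(\epsilon,\nu)$ of $(\epsilon_k,\nu_k)$. Call $(x,v)\in\mathbb R^n\times\mathbb R^n$ *regular* if, for some $r\in(0,\epsilon]$ and $C:=C(x,r)$, there are $a_1,\dots,a_m\in C$ with $(v,a_1,\dots,a_m)\notin F_m(C,\nu)$.

For a regular pair, Lemma 3.2(i) gives open sets $V_0\ni v$ and $V_i\ni a_i$ whose product misses $F_m(C,\nu)$. Since $\nabla f$ is continuous on $D$, there are closed balls $O_i\subset D\cap B(x,r)$ of positive radius with $\nabla f(O_i)\subset V_i$. Choose an open neighborhood $W$ of $(x,v)$ such that every $(x',v')\in W$ has $v'\in V_0$, $|x'-x|<r/2$ and $O_i\subset B(x',\epsilon)$ for all $i$.

Call iteration $k$ a *visit* to $W$ if $(x^k,\nabla f(x^k))\in W$ and $(\epsilon_k,\nu_k)=(\epsilon,\nu)$. At a visit, the $i$th sample point falls in $O_i$ for every $i$ with a fixed positive conditional probability. In that event, either the radius is reduced, or Lemma 3.1 gives (2.2) for all $t\in(0,r/2]$, so that $t_k\ge\min\{1,\gamma r/2\}$.

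Countably many sets $W$ cover the regular pairs. By the conditional Borel–Cantelli lemma, almost surely each of these sets that is visited infinitely often yields infinitely many such successes.

(ii) Suppose $\inf_kf(x^k)>-\infty$. If $\epsilon_k\downarrow0$, then $\nu_k\downarrow0$. Part (ii) of the proof of Theorem 3.4, with (5.1) in place of (2.3), then shows that all cluster points are stationary.

Otherwise $(\epsilon_k,\nu_k)$ eventually equals some $(\epsilon,\nu)$. By (5.1), $\sum_kt_k<\infty$ and $x^k$ converges to some $\bar x$. Let $v\in\partial f(\bar x)$ be a cluster point of $\{\nabla f(x^k)\}$. Since $t_k\to0$, part (i) shows that $(\bar x,v)$ is not regular. Thus
$$\{v\}\times C^m\subset F_m(C,\nu)\qquad\text{for }C=C(\bar x,r),\ 0<r\le\epsilon .$$
For $m\ge n$ this contradicts Lemma 3.3(iv).

For general $m$, we may assume that $\bar x$ is not stationary. Take $0<\nu'<\min_{a\in\partial f(\bar x)}|a|$ and $L'>\max_{a\in\partial f(\bar x)}|a|$. By upper semicontinuity of $\partial f$, for small $r$ all elements of $\operatorname{co}(C\cup\{v\})$ have norm between $\nu'$ and $L'$. The inclusion above then holds with $\nu'$ in place of $\nu$. Lemma 3.3(iii) gives $\nu'^2(1+(m-1)(1-\beta))\le L'^2$, and (5.2) follows. ∎

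**PROPOSITION 5.2.** *For the same algorithm, the following hold almost surely.*

(i) *If $m\le n-1$, there is a convex coercive polyhedral function for which $\nu_k\not\to0$, from every starting point in $D$.*

(ii) *If $m\le n-2$, there is a convex polyhedral function for which $\{x^k\}$ converges to a nonstationary point $\bar x$, from every starting point in $D$. If $n\ge2m+2$, the ratio of the least to the greatest norm in $\partial f(\bar x)$ is at least $\beta/(8\sqrt{m+1})$.*

*Proof.* (i) Let $f(x):=\max_{0\le i\le n}\langle a_i,x\rangle$, where the unit vectors $a_i$ form a regular simplex centered at 0. A bundle contains at most $n$ of them, so $\rho(S_k)\ge1/n$, as computed in the proof of Theorem 4.2.

(ii) Put $\bar\rho:=(1/(m+1)-1/n)^{1/2}$, $\alpha:=\beta\bar\rho/4$, $e:=(1,\dots,1)/\sqrt n$ and
$$h(x):=\max_ix_i-\frac1n\sum_ix_i\ge0,\qquad f(x):=h(x)+\alpha\langle e,x\rangle .$$
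A convex combination of the $n$ gradients of $f$ with weights $\lambda$ has squared norm $\sum_i\lambda_i^2-1/n+\alpha^2$. So all subgradients have norm between $\alpha$ and $\sqrt2$, and $\rho(S_k)\ge\bar\rho$.

By (5.1), each iteration lowers $f$ by at least $2\alpha|x^{k+1}-x^k|$, and hence lowers $h$ by at least $\alpha|x^{k+1}-x^k|$. Thus $\sum_k|x^{k+1}-x^k|\le h(x^1)/\alpha$, and $\{x^k\}$ converges, although $f$ has no stationary point. Finally, $n\ge2m+2$ gives $\alpha/\sqrt2\ge\beta/(8\sqrt{m+1})$. ∎

*Remark 5.3.* The conclusion of [Kiw07, Theorem 3.3] therefore holds for all admissible $f$ precisely when $m\ge n$. For fixed $\beta$, the order $m^{-1/2}$ in (5.2) cannot be improved uniformly in $n$. For $m=n-1$ we have shown only that the tolerance can fail to tend to zero. Whether cluster points of the unrestricted method must still be stationary in this case is left open.
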